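# Rare-Violation Certification Across Exponentially Many Basis Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predict-then-optimize pipeline turns an uncertain forecast into a decision, and an auditor wants the probability that the decision breaks a rule. Birbil and Chi computed this probability when the forecast error stays inside one optimal-basis region of a linear program. They asked for a multi-region certificate whose cost depends on the structure of the model instead of the rarity of violations. We give one that never enumerates regions. For linear and convex quadratic programs with Gaussian costs and right-hand sides, a deterministic algorithm returns the whole violation curve within error $\delta$ in time essentially $(NR\log(1/\delta))^{O(k)}$. Here $N$ is the model size, $R$ is a range-to-noise ratio, and $k$ is a width parameter that is at most a constant multiple of treewidth. Violating scenarios can be sampled exactly at comparable cost. The exponent is optimal up to a constant under the Exponential Time Hypothesis. For network dispatch with fixed costs and polynomially bounded integer data we obtain a dichotomy: unless P = NP, a minor-closed class of networks admits polynomial-time certification of rare violations if and only if it has bounded treewidth.

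## 1. Introduction.

Many operational decisions are produced by an optimizer that acts on a forecast. In a power system, predicted demands enter a dispatch model, and the dispatch determines emissions and prices. An auditor of such a *predict-then-optimize pipeline* needs the probability $\nu$ that forecast error pushes the decision over a limit, together with a description of the scenarios in which this happens. For a well-designed system $\nu$ is tiny.

Birbil and Chi (2026) answered both questions for linear pipelines, provided that the Gaussian perturbation almost never changes the optimal basis. They identified the multi-region case as the main problem left open by their work. Two general methods are available in that case, and each can take exponential time.

1. *Scenario generation* needs on the order of $1/\nu$ solves to see one violation.
2. *Region enumeration* needs one computation for each region that matters. Already $d$ uncoupled buses, each equally likely to be served by either of two marginal generators, spread the probability evenly over $2^d$ regions.

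In this paper we avoid both costs. We change variables from the random data to the optimal primal-dual pair. The regions then become the faces of a box, and each face is weighted by a principal minor of one matrix. After the Gaussian density is replaced by a polynomial majorant, the weighted density is a product of polynomial differential forms. Its integral over all faces can be computed exactly by dynamic programming, as long as the matrix can be split recursively along cuts of low rank. We also prove that a structural restriction of this kind is necessary.

**Related Work.** Finding the law of the optimum of a random linear program is the classical *distribution problem* of stochastic programming (Kall, 1976). Its standard solution sums over the regions of a multiparametric program (Gal and Nedoma, 1972). Deng et al. (2016) and Misra et al. (2018) discover the likely regions by sampling, which works well when few regions matter and the target probability is moderate.

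Rare-event methods cover other situations. Owen et al. (2019) treat an explicitly listed union of half-spaces. Blanchet et al. (2019) obtain asymptotically efficient estimators for the optimal value of a distribution-network program. Bai et al. (2022) enumerate the dominating points of piecewise-linear predictors by mixed-integer programming. The closest complexity result is due to Ando (2019), who computes the distribution function of the longest-path length in bounded-treewidth graphs with random lengths, using Taylor approximation among other tools. That event is a single polyhedron in the space of the data. An event concerning the optimal *decision* is in general a nonconvex union of exponentially many polyhedra. We know of no earlier polynomial-time relative approximation for such events, even for dispatch on tree networks.

Several ingredients of our proof are known. The change of variables in Section 4 is an instance of the estimator augmentation of Zhou (2014) and the pull-back formula of Tian Harris et al. (2016). Writing a Jacobian with anticommuting variables is familiar from Parisi and Sourlas (1979). Bodlaender et al. (2015) evaluate sums of determinants over tree decompositions, Barvinok (1996) turns low rank into polynomials in few variables, and Cunningham and Geelen (2007) use branch-width for integer programming. Lasserre and Zeron (2001) compute volumes by Laplace inversion. The passage from planar hardness to a treewidth criterion follows Chandrasekaran et al. (2008).

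Our contributions are as follows.

⋄ We compute a rigorous upper bound on the violation rate, accurate to $\delta$ at all thresholds simultaneously. At fixed width, the time is polynomial in the size and numerical range of the model and in $\log(1/\delta)$ (Theorem 2). No assumption is made on the number or thickness of the regions.

⋄ We sample the violation distribution exactly, without a Markov chain, and compute its moments (Theorem 3 and Corollary 1).

⋄ These results assume some independent noise in every cost and right-hand side. We remove that assumption at the price of a solver tolerance (Proposition 1). For network dispatch we remove the cost noise with no loss (Theorem 4).

⋄ We show that the dependence on the width and on the numerical range is unavoidable (Theorem 1), and we classify the minor-closed classes of networks that can be audited efficiently (Corollary 2).

## 2. Problem Setting.

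### 2.1. Pipeline and Violation Rate.

The input is $X=x_0+\Gamma G$, where $G\sim\mathcal N(0,I_p)$ and $\Gamma$ is an invertible factor of the input covariance. There are $m$ decision variables and $d$ constraints. Put $n=m+d$ and $N=n+p$. The costs and right-hand sides are affine predictions with residuals:

$$
\tilde c_j=(CX+c)_j+\sigma_j\xi_j,\qquad \theta_i=(BX+b)_i+\sigma_{m+i}\,\xi_{m+i},
$$

where $\xi\sim\mathcal N(0,I_n)$ is independent of $G$. The optimizer solves

$$
\min_{z\in\mathcal Z}\Big\{\tfrac12 z^\top Hz+\tilde c^\top z+\max_{y\in\mathcal Y}\,y^\top(Az-\theta)\Big\}. \tag{1}
$$

Here $H$ is symmetric positive semidefinite, and $\mathcal Z\times\mathcal Y=\prod_{i\le n}[\ell_i,h_i]$ is a bounded box with $\ell_i<h_i$.

The range $y_i\in[0,\bar y]$ models the constraint $A_iz\le\theta_i$ with a penalty $\bar y$ per unit of excess, such as the value of lost load. The range $[-\bar y,\bar y]$ models an equality. For $H=0$, $C=0$ and $\sigma=0$, writing the penalties with slack variables gives a linear pipeline in the sense of Birbil and Chi.

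Let $u=(z,y)$ be a saddle point of (1). Given an audit vector $w\in\mathbb R^n$ and a threshold $\gamma$, define the violation event, the violation rate and the violation distribution by

$$
S=\{w^\top u\ge\gamma\},\qquad \nu(\gamma)=P(S),\qquad Q=P(\,\cdot\mid S).
$$

The audit may thus concern prices as well as decisions.

**Assumption 1 (Residuals and audit units).** The data are rational, every $\sigma_i$ is positive, and all products $w_i\ell_i$ and $w_ih_i$ are integers.

We write $\langle I\rangle$ for the encoding length of the data and set $W=\max\{1,\sum_i\max(|w_i\ell_i|,|w_ih_i|)\}$. Then $|w^\top u|\le W$. Define

$$
M=\begin{pmatrix}H&A^\top\\-A&0\end{pmatrix},\qquad
K=\begin{pmatrix}C\Gamma\\B\Gamma\end{pmatrix},\qquad
q=\begin{pmatrix}Cx_0+c\\Bx_0+b\end{pmatrix}.
$$

The *range-to-noise ratio* $R$ is the least positive integer such that

$$
|(Mu+q)_i|+\|K_i\|_1\le R\sigma_i\qquad\text{for all } i\le n \text{ and } u\in\mathcal Z\times\mathcal Y, \tag{2}
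$$

where $K_i$ is the $i$th row of $K$. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, logarithms are binary, and $\delta,\varepsilon\in(0,1/2]$.

### 2.2. Width.

Consider the $N\times N$ matrix $\widehat M=\begin{pmatrix}M&K\\0&I_p\end{pmatrix}$. For $L\subseteq[N]$ with complement $\bar L$, let

$$
\kappa(L)=\operatorname{rank}\widehat M_{L,\bar L}+\operatorname{rank}\widehat M_{\bar L,L}.
$$

A *decomposition* is a rooted binary tree with leaf set $[N]$. We identify each node with the set of leaves below it. The *width* $k$ is the least positive integer for which some decomposition has $\kappa(L)\le k$ at every node. The same definition applies to any square matrix.

**Lemma 1 (Basic properties).**

(i) *A decomposition of width $k$ can be found in time $N^{O(k)}\operatorname{poly}(\langle I\rangle)$.*

(ii) *If the undirected graph of the nonzero off-diagonal entries of $\widehat M$ has treewidth $t$, then $k\le 2t+2$.*

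(iii) *Taking a Schur complement with respect to a nonsingular principal block does not increase the width.*

*Proof.* Regard $v_i$ and $(\widehat Mv)_i$ as linear functions of $v\in\mathbb R^N$. Then

$$
\operatorname{rank}\widehat M_{L,\bar L}=\dim\operatorname{span}\{v_i,(\widehat Mv)_i:i\in L\}-|L|. \tag{3}
$$

Hence $\kappa$ is integer-valued, symmetric and submodular, with $\kappa(\emptyset)=0$. For any such function, Oum and Seymour (2007) find a decomposition of width at most $k$, if one exists, with $N^{O(k)}$ steps and evaluations. Trying $k=1,2,\dots$ proves (i).

For (ii), take a tree decomposition of maximum degree three in which each index is assigned to its own leaf bag. Every nonzero entry that crosses the cut defined by a tree edge has its row or column index in the bags at the ends of that edge. These bags share at most $t+1$ indices, so each of the two ranks is at most $t+1$.

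For (iii), exchange $v_i$ with $(\widehat Mv)_i$ for all $i$ in the block. This change of coordinates preserves the spans in (3). The resulting matrix has the Schur complement as a principal submatrix, and passing to a principal submatrix cannot increase the width. ∎

By (iii), state variables may be eliminated through exact linear equations. For example, the dense transfer-factor formulation of DC optimal power flow on a grid of treewidth $t$, with independent nodal forecasts, has width $O(t)$. No residual is needed on the eliminated equations.

**Example 1 (Network dispatch).** A *network* is a graph on buses $1,\dots,d$. Each edge carries any number of directed arcs. Further arcs, such as generators, may join a bus to a ground node $0$. Arc $j$ has a fixed cost $c_j$, a flow $z_j\in[0,\bar z_j]$ and an audit weight $w_j$. The entry $(Az)_i$ is the net inflow at bus $i$. We take $H=0$ and $\mathcal Y=[-\bar y,\bar y]^d$. The demands are

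$$
\theta_i=b_i+(BG)_i+\sigma_{m+i}\,\xi_{m+i},\qquad \sigma_{m+i}\ge1,
$$

so they have independent components and $p$ common factors. All data are integers of absolute value at most $U$. A violation occurs if some optimal flow has $w^\top z\ge\gamma$. With the demand vector as its input, this is a linear pipeline of the kind studied by Birbil and Chi.

## 3. Hardness of Multi-Region Certification.

We first determine what an algorithm with full access to the model can hope for. The Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, 3-SAT on $r$ variables cannot be solved in time $O(2^{c_0r})$.

**Theorem 1 (Lower bounds).** *Consider network dispatch with $p=0$, and the task of distinguishing $\nu(\gamma)=0$ from $\nu(\gamma)\ge\delta$.*

(a) *Unless P = NP, it cannot be solved in time $\operatorname{poly}(N,U,\log(1/\delta))$ on planar networks.*

(b) *Unless P = NP, it cannot be solved in time $\operatorname{poly}(N,\log U,\log(1/\delta))$ on cycles.*

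(c) *Under ETH, it cannot be solved in time $f(t)\,(NU\log(1/\delta))^{o(t)}$ on networks of treewidth $t$, for any computable $f$.*

(d) *Under ETH, there is $c_1>0$ such that it cannot be solved in time $\delta^{-c_1}\operatorname{poly}(N,U)$ on general networks.*

*Proof.* All four parts use one reduction. A *difference system* is a set $\mathcal C$ of constraints $(i,j,\mathcal D)$, where $i\ne j$ lie in $\{0,\dots,d\}$ and $\mathcal D$ is a finite nonempty set of integers. We assume that the pairs $ij$ form a connected graph on $\{0,\dots,d\}$. A solution is an integer vector $\pi$ with $\pi_0=0$ and $\pi_j-\pi_i\in\mathcal D$ for every constraint.

Put $\Lambda=d+2$. For each constraint and each $a\in\mathcal D$, create three unit-capacity arcs from $i$ to $j$. Give them costs $\Lambda a-1,\ \Lambda a,\ \Lambda a+1$ and weights $+1,\ 0,\ -1$, respectively. Let $\Delta_i$ be the number of arcs at bus $i$, and take independent demands $\theta_i\sim\mathcal N(0,\Delta_i^2)$. Set $\bar y=\Lambda d\max|a|+1$ and $\gamma=|\mathcal C|$. We claim that

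$$
\nu(\gamma)=0\ \text{ if there is no solution},\qquad
\nu(\gamma)\ge\delta:=\prod_{i=1}^d\frac1{5\Delta_i}\ \text{ otherwise}. \tag{4}
$$

Let $(z,y)$ be a saddle point and put $y_0=0$. An arc from $i$ to $j$ is full if its cost is below $y_i-y_j$, and empty if its cost is above. A triple of arcs therefore contributes at most $1$ to $w^\top z$, and it contributes $0$ unless $|y_i-y_j-\Lambda a|\le1$. Since $\Lambda\ge3$, at most one $a$ per constraint satisfies this inequality.

If $w^\top z\ge|\mathcal C|$, every constraint has such an $a$. Around a simple cycle of constraints, the signed sum of the numbers $\Lambda a$ has absolute value at most $d+1<\Lambda$, so it is zero. The selected values $a$ are thus the differences of an integer potential, which is a solution. This proves the first half of (4).

Conversely, let $\pi$ be a solution and put $y=-\Lambda\pi\in\mathcal Y$. Fill or empty each arc according to the rule above. Only the middle arc of the selected triple of each constraint remains undetermined. Choose a spanning tree of constraints, let its $d$ undetermined arcs range over $[0,1]^d$, and empty the other undetermined arcs. For $\theta=Az$, the pair $(z,y)$ is a saddle point with $w^\top z=|\mathcal C|$.

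The incidence matrix of a spanning tree is unimodular, so these demands fill a set of volume one. They satisfy $|\theta_i|\le\Delta_i$, where the density is at least $\prod_i\phi(1)/\Delta_i\ge\delta$. This proves (4). Every other optimal flow for these demands pairs with the same $y$ and has the same audit value, so tie-breaking plays no role.

For (a), encode 3-colorability by the constraints $(0,i,\{0,1,2\})$ for each vertex and $(i,j,\{\pm1,\pm2\})$ for each edge. The network is the given graph, and $N$, $U$ and $\log(1/\delta)$ are polynomial in $d$. Planar 3-colorability is NP-complete (Garey et al., 1976).

For (d), apply the same encoding to a graph with $e$ edges. Then $\sum_i\Delta_i=9d+24e$, so $1/\delta=2^{O(d+e)}$. Under ETH there is $c_2>0$ such that 3-colorability cannot be decided in time $2^{c_2(d+e)}\operatorname{poly}(d)$ (Impagliazzo et al., 2001).

For (b), encode PARTITION with numbers $n_1,\dots,n_d$ by the constraint $(0,1,\{0\})$ and the constraints $(i,i+1,\{\pm n_i\})$, where bus $d+1$ means bus $1$.

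For (c), take a graph on $\{1,\dots,r\}$ with at least one edge, and let $g(x)=x+2rx^2$. A nonzero difference $g(x')-g(x)$ determines $x'-x$ by reduction modulo $2r$, and then determines $x'+x$. On $t+1$ buses, impose $\pi_i\in\{g(1),\dots,g(r)\}$ and, for $i<j$,

$$
\pi_j-\pi_i\in\{g(x')-g(x): x,x'\text{ adjacent}\}.
$$

Solutions correspond to cliques of size $t+1$. The network has treewidth $t$, and $N$, $U$ and $\log(1/\delta)$ are $r^{O(1)}$. Under ETH, such cliques cannot be detected in time $f(t)r^{o(t)}$ (Chen et al., 2006). ∎

By part (d), a cost polynomial in the inverse violation rate is unavoidable on general networks, whether or not the method is based on sampling.

## 4. Optimal-Solution Geometry.

We now work under Assumption 1. Treat the features as additional coordinates by writing $v=(u,G)\in\mathbb R^N$, and define the affine functions

$$
a_i(v)=\frac{(Mu+KG+q)_i}{\sigma_i}\quad(i\le n),\qquad a_i(v)=v_i\quad(i>n).
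$$

Their Jacobian matrix $J$ is $\widehat M$ with rescaled rows, so it has the same cut ranks. A point $u$ of the box is a saddle point of (1) exactly when, for every $i\le n$,

$$
a_i(v)+\xi_i\ \begin{cases}\ge0&\text{if }u_i=\ell_i,\\ =0&\text{if }\ell_i<u_i<h_i,\\ \le0&\text{if }u_i=h_i.\end{cases} \tag{5}
$$

We record these three cases by the *status* $s_i=-,\,0,\,+$, respectively.

It is useful to allow more general noise. Let $\psi\ge0$ be even and integrable, let $\rho\in(0,\infty]$, and let $\mathcal E=\{\|G\|_\infty\le\rho\}$. Let $\mu$ be the measure on pairs $(G,\xi)$ with density

$$
\mathbf 1_{\mathcal E}\prod_j\psi(G_j)\prod_i\psi(\xi_i).
$$

The choice $\psi=\phi$, $\rho=\infty$ gives $\mu=P$. Define

$$
\psi_-(x)=\int_{-\infty}^x\psi,\qquad \psi_0(x)=\psi(x),\qquad \psi_+(x)=\int_x^\infty\psi .
$$

For $i\le n$, let $\lambda_{i,-}$ and $\lambda_{i,+}$ be unit masses at $\ell_i$ and $h_i$, and let $\lambda_{i,0}$ be Lebesgue measure on $[\ell_i,h_i]$. For $i>n$, let $\lambda_{i,0}$ be Lebesgue measure on $[-\rho,\rho]$, and put $\lambda_{i,\pm}=0$ and $w_i=0$. For $s\in\{-,0,+\}^N$, write $\lambda_s=\bigotimes_i\lambda_{i,s_i}$. Let $J_s$ be the principal submatrix of $J$ on $\{i:s_i=0\}$. An empty determinant equals one.

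**Lemma 2 (Law of the optimal solution).** *The saddle point is unique for almost every $(G,\xi)$. For every bounded measurable $g$,*

$$
\int g(v)\,d\mu=\sum_{s}\det J_s\int g(v)\prod_{i=1}^N\psi_{s_i}\big(a_i(v)\big)\,\lambda_s(dv), \tag{6}
$$

*and every determinant in this sum is nonnegative. Given $(s,v)$, the residuals are independent under the normalized measure $\mu$. If $s_i=0$, then $\xi_i=-a_i(v)$. Otherwise $\xi_i$ has density proportional to $\psi$ on the half-line specified in (5).*

*Proof.* A principal submatrix $M'$ of $M$ has a positive semidefinite symmetric part. Hence $M'+xI$ is nonsingular for all $x>0$, and $\det M'\ge0$ by continuity. Since $J$ is block triangular, $\det J_s\ge0$.

Fix $G$ and a status vector $s$ with $s_i=0$ for $i>n$. Let $F=\{i\le n:s_i=0\}$ and $F'=[n]\setminus F$. The status fixes $u_{F'}$. Let $\Omega_s$ consist of the pairs $(u_F,\xi_{F'})$ for which $u_F$ is interior and the inequalities in (5) hold. The residual vectors that admit a saddle point of status $s$ form the image of $\Omega_s$ under the affine map

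$$
(u_F,\xi_{F'})\longmapsto(-a_F(v),\,\xi_{F'}).
$$

The absolute determinant of this map is $\det J_s$. If it vanishes, the image is a null set. Outside these finitely many null sets, each status yields at most one saddle point.

The set of saddle points of a continuous convex-concave function on a product of compact boxes is nonempty and convex. When it is finite, it is a single point. The images of the nonsingular maps therefore partition $\mathbb R^n$ up to a null set.

Change variables on each image. The resulting density is $\det J_s\prod_{i\in F}\psi(a_i)\prod_{i\in F'}\psi(\xi_i)$, which gives the conditional law of the residuals. Since $\psi$ is even, integrating $\xi_i$ over its half-line gives $\psi_{s_i}(a_i)$. Integrating over $G$ gives (6). ∎

Formula (6) still has up to $3^n$ nonzero terms. However, all its domains are products of intervals and points, and no basis inverse appears in it.

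## 5. Violation Characterization.

### 5.1. A Polynomial Majorant.

Given $\delta$, set

$$
\rho=\lceil\log(8N/\delta)\rceil,\qquad \eta=2^{-\rho},\qquad T=R\rho,\qquad D=6T^2 .
$$

By (2), every argument $a_i(v)$ in (6) lies in $[-T,T]$.

**Lemma 3 (Majorant).** *There is an even $\psi\ge\phi$ such that $\psi_-$, $\psi_0$ and $\psi_+$ agree on $[-T,T]$ with rational polynomials of degree at most $D$, computable in time $\operatorname{poly}(T)$. For the corresponding measure $\mu$ and every event $\mathcal F$,*

$$
0\le\mu(\mathcal F)-P(\mathcal F\cap\mathcal E)\le4N\eta,\qquad P(\mathcal E^c)\le N\eta. \tag{7}
$$

*Proof.* Since $T\ge\rho\ge2$, we have $2\Phi(-T)\le2\Phi(-\rho)\le e^{-\rho^2/2}\le\eta$. A union bound gives $P(\mathcal E^c)\le N\eta$.

On $[-T,T]$, the first $3T^2$ terms of the exponential series for $e^{-x^2/2}$ have error at most

$$
\frac{(T^2/2)^{3T^2}}{(3T^2)!}\le(e/6)^{3T^2}\le\frac{\eta}{8T}.
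$$

Multiply this polynomial by a rational number in $(0,1)$ within $\eta/(8T)$ of $(2\pi)^{-1/2}$, and add $\eta/(4T)$. The result lies between $\phi$ and $\phi+\eta/(2T)$, and we take it as $\psi$ on $[-T,T]$. Elsewhere put $\psi=\eta\phi/(2\Phi(-T))\ge\phi$.

Each tail of $\psi$ has the rational mass $\eta/2$, so $\psi_\pm$ are rational polynomials on $[-T,T]$. Moreover $\int\psi\le1+2\eta$. The product of $N$ copies of $\psi$ dominates the Gaussian density, and its excess mass is at most $(1+2\eta)^N-1\le4N\eta$. ∎

This is the only approximation in the algorithm. It is made in the law of the data, so the optimizer cannot amplify it, however sensitive the solution map may be.

### 5.2. Summing Over All Regions.

The next lemma evaluates (6). We state it for formal integration rules, since we will use several.

Let $\mathcal R$ be a commutative $\mathbb Q$-algebra. For each $i$ and each status $s_i$, let $\lambda_{i,s_i}:\mathbb Q[v_i]\to\mathcal R$ be a linear map, given by its values on the powers of $v_i$ up to $ND$. Products of these maps act on monomials coordinate by coordinate.

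**Lemma 4 (Summation).** *Let $\psi_-,\psi_0,\psi_+$ be rational polynomials of degree at most $D$. Given a decomposition of width $k$, the quantity*

$$
Z=\sum_{s\in\{-,0,+\}^N}\det J_s\ \lambda_s\Big[\prod_i\psi_{s_i}(a_i)\Big]
$$

*can be computed with $(ND)^{O(k)}$ operations in $\mathbb Q$ and $\mathcal R$.*

*Proof.* Number the coordinates in the left-to-right order of the leaves. This does not affect principal minors.

*Step 1: absorbing the determinant.* We use polynomial differential forms, that is, the $\mathbb Q$-algebra generated by commuting symbols $v_i$ and anticommuting symbols $\mathrm dv_i$. Define

$$
\omega_{i,0}=\psi_0(a_i)\,\mathrm da_i,\qquad \omega_{i,\pm}=\psi_\pm(a_i)\,\mathrm dv_i,\qquad\text{where } \mathrm da_i=\sum_jJ_{ij}\,\mathrm dv_j .
$$

For a node $L$ and $s\in\{-,0,+\}^L$, let $\omega_{L,s}=\bigwedge_{i\in L}\omega_{i,s_i}$, in increasing order. If a form $\alpha$ involves only the variables $v_L$, let $\langle\alpha\rangle_{L,s}$ be the result of applying $\bigotimes_{i\in L}\lambda_{i,s_i}$ to its coefficient of $\bigwedge_{i\in L}\mathrm dv_i$.

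The matrix whose $i$th row is $J_i$ when $s_i=0$, and the $i$th unit vector otherwise, has determinant $\det J_s$. Therefore

$$
Z=\sum_s\langle\omega_{[N],s}\rangle_{[N],s}.
$$

If $L$ has left child $L_1$ and right child $L_2$, and $\alpha_j$ is a form in $v_{L_j}$, then

$$
\langle\alpha_1\wedge\alpha_2\rangle_{L,s}=\langle\alpha_1\rangle_{L_1,s}\,\langle\alpha_2\rangle_{L_2,s}, \tag{8}
$$

with $s$ restricted to each child.

*Step 2: the tables.* Suppose that $L$ is a node or the complement of a node. The rows outside $L$ depend on $v_L$ only through the space of linear functions

$$
E_L=\operatorname{span}\Big\{\sum_{j\in L}J_{ij}v_j:\ i\notin L\Big\}.
$$

Its dimension $r$ is at most $k$. Choose a basis $\chi_1,\dots,\chi_r$ from among these generators. Let $\mathcal M_L$ be the set of forms

$$
\chi_1^{b_1}\cdots\chi_r^{b_r}\ \mathrm d\chi_{i_1}\wedge\dots\wedge\mathrm d\chi_{i_l},\qquad b_1+\dots+b_r\le D|\bar L|,\quad i_1<\dots<i_l .
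$$

For such a form $e$, write $|e|=l$. The $\chi_j$ extend to a coordinate system on $\mathbb R^L$, so these forms are linearly independent. There are at most $(2ND+2)^k$ of them.

Let $L$ be a node. For $i\in L$, the function $a_i$ is an affine function of $v_L$ plus an element of $E_{\bar L}$. Since $\omega_{L,s}$ has polynomial degree at most $D|L|$, it has a unique expansion

$$
\omega_{L,s}=\sum_{e\in\mathcal M_{\bar L}}\omega^e_{L,s}\wedge e,
$$

where $\omega^e_{L,s}$ is a form in $v_L$ with $|L|-|e|$ differentials. The table of $L$ is

$$
Z_L(e,f)=\sum_{s\in\{-,0,+\}^L}\big\langle\omega^e_{L,s}\wedge f\big\rangle_{L,s},\qquad e\in\mathcal M_{\bar L},\ f\in\mathcal M_L .
$$

At a leaf, an entry is obtained by applying the three given maps to univariate polynomials of degree at most $ND$. At the root, the only entry is $Z_{[N]}(1,1)=Z$.

*Step 3: merging two tables.* Let $L$ have left child $L_1$ and right child $L_2$. Splitting each generator according to the partition $L_1,L_2,\bar L$ gives

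$$
E_{\bar L_1}\subseteq E_{L_2}+E_{\bar L},\qquad E_{\bar L_2}\subseteq E_{L_1}+E_{\bar L},\qquad E_L\subseteq E_{L_1}+E_{L_2}.
$$

Take $e_1\in\mathcal M_{\bar L_1}$, $e_2\in\mathcal M_{\bar L_2}$ and $f\in\mathcal M_L$. Substituting these linear relations and multiplying out yields

$$
e_1\wedge e_2\wedge f=\sum_{f_1\in\mathcal M_{L_1}}\ \sum_{f_2\in\mathcal M_{L_2}}\ \sum_{e\in\mathcal M_{\bar L}}\Theta^{e_1e_2f}_{f_1f_2e}\ f_1\wedge f_2\wedge e, \tag{9}
$$

with rational coefficients that do not depend on $s$.

We check the degree limits implicit in (9). Variables of $E_{L_1}$ come only from $e_2$ and $f$, so their total degree is at most $D|L_2|+D|\bar L|=D|\bar L_1|$. The case of $E_{L_2}$ is symmetric. Variables of $E_{\bar L}$ come only from $e_1$ and $e_2$, so their total degree is at most $D|L|$.

Now expand $\omega_{L,s}\wedge f$ in two ways. By definition it equals

$$
\sum_e(-1)^{|e||f|}\,(\omega^e_{L,s}\wedge f)\wedge e .
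$$

It also equals $\sum_{e_1,e_2}\omega^{e_1}_{L_1,s}\wedge e_1\wedge\omega^{e_2}_{L_2,s}\wedge e_2\wedge f$. In this second expression, move $e_1$ to the right of $\omega^{e_2}_{L_2,s}$, apply (9), and move $f_1$ to the left of $\omega^{e_2}_{L_2,s}$. Compare the coefficients of $e$, apply (8), and sum over $s$. We obtain

$$
Z_L(e,f)=\sum_{e_1,e_2,f_1,f_2}(-1)^{|e||f|+(|e_1|+|f_1|)(|L_2|-|e_2|)}\ \Theta^{e_1e_2f}_{f_1f_2e}\ Z_{L_1}(e_1,f_1)\,Z_{L_2}(e_2,f_2). \tag{10}
$$

Each of the six indices takes $(ND)^{O(k)}$ values. The coefficients in (9) come from multiplying forms of polynomial degree at most $ND$ in at most $3k$ variables. Each of the $N-1$ merges therefore costs $(ND)^{O(k)}$ operations. ∎

### 5.3. The Violation Rate.

We abbreviate the running time by

$$
\mathcal T(\delta)=\big(NR\log(1/\delta)\big)^{O(k)}\operatorname{poly}(W,\langle I\rangle).
$$

**Theorem 2 (Multi-region certificate).** *Under Assumption 1, a deterministic algorithm computes, in $\mathcal T(\delta)$ bit operations, a piecewise polynomial $\hat\nu$ with integer breakpoints and rational coefficients such that*

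$$
\nu(\gamma)\le\hat\nu(\gamma)\le\nu(\gamma)+\delta\qquad\text{for every }\gamma\in\mathbb R .
$$

*For a given rational $\gamma$ with $\nu=\nu(\gamma)>0$, a number in $[\nu,(1+\varepsilon)\nu]$ can be computed in time $\mathcal T(\varepsilon\nu)$.*

*Proof.* Take $\mu$ from Lemma 3 and put $\hat\nu(\gamma)=\mu(w^\top u\ge\gamma)+N\eta$. By (7), we have $\nu\le\hat\nu\le\nu+5N\eta\le\nu+\delta$. It remains to compute the law of $w^\top u$ under $\mu$ exactly.

For $\tau>0$, apply (6) with $g(v)=\prod_ie^{-\tau w_iv_i}$, and absorb each factor into the measures $\lambda_{i,s_i}$. Write $\zeta=e^{-\tau}$. A unit mass at $\ell_i$ now maps a polynomial $f$ to $f(\ell_i)\zeta^{w_i\ell_i}$, and similarly at $h_i$. If $w_i\ne0$, integration by parts gives

$$
\int_{\ell_i}^{h_i}f(x)e^{-\tau w_ix}\,dx=\sum_{j=0}^{\deg f}\frac{f^{(j)}(\ell_i)\zeta^{w_i\ell_i}-f^{(j)}(h_i)\zeta^{w_ih_i}}{(\tau w_i)^{j+1}} .
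$$

If $w_i=0$, the integral is rational. All exponents of $\zeta$ are integers by Assumption 1. We may therefore apply Lemma 4 over $\mathcal R=\mathbb Q[\zeta,\zeta^{-1},\tau^{-1}]$, treating $\zeta$ and $\tau^{-1}$ as independent symbols. The output is an identity

$$
\int e^{-\tau w^\top u}\,d\mu=\sum_{j=-W}^{W}\ \sum_{r=0}^{N(ND+1)}\beta_{jr}\,e^{-\tau j}\tau^{-r},\qquad \beta_{jr}\in\mathbb Q .
$$

The function $e^{-\tau j}\tau^{-r}$ is the Laplace transform of a unit mass at $j$ if $r=0$. If $r\ge1$, it is the transform of the density $(x-j)^{r-1}/(r-1)!$ on $x>j$. By uniqueness of Laplace transforms,

$$
\mu(w^\top u<\gamma)=\sum_{j<\gamma}\sum_r\beta_{jr}\,\frac{(\gamma-j)^r}{r!}. \tag{11}
$$

Setting $\gamma=W+1$ gives the total mass of $\mu$, and subtraction gives $\hat\nu$.

We next count bit operations. Every table entry has exponents of $\zeta$ in $[-W,W]$ and degree at most $N(ND+1)$ in $\tau^{-1}$. Store each table over one common denominator. The numbers in a leaf table have $\operatorname{poly}(N,D,\langle I\rangle)$ bits. The same holds for the coefficients of a merge over their common denominator, since they arise from products of $O(ND)$ linear forms whose coefficients solve linear systems in the entries of $J$.

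Recurrence (10) is bilinear in the tables of two disjoint subtrees. The bit length at a node is thus at most the sum of the bit lengths at its children plus a polynomial term. Summing over the tree, all bit lengths are polynomial. Since $D=O(R^2\log^2(N/\delta))$, Lemmas 1 and 4 give the total $\mathcal T(\delta)$.

For the relative estimate, start with $\delta=1/2$ and square $\delta$ until $\hat\nu(\gamma)\ge2\delta/\varepsilon$. At that point $\nu\ge\delta/\varepsilon$, so $\hat\nu(\gamma)\le(1+\varepsilon)\nu$. The test succeeds once $\delta\le\varepsilon\nu/2$, so the final $\delta$ is at least $(\varepsilon\nu/2)^2$. ∎

### 5.4. Exact Sampler for the Violation Distribution.

Exact sampling of a continuous law needs a real-number model. We allow exact arithmetic, evaluation of $\phi$ and $\Phi$, and draws from explicitly given univariate laws made of atoms, polynomial pieces and Gaussian pieces.

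**Theorem 3 (Exact sampler).** *Under Assumption 1, suppose that $\nu=\nu(\gamma)>0$. An exact draw of $(G,\xi)$ from $Q$ can be generated with an expected $\mathcal T(\nu/2)$ operations and at most two expected solves of (1).*

*Proof.* Use Theorem 2 to choose $\delta\in[\nu/4,\nu/2]$, and let $\mu$ be the corresponding measure.

We first draw from $\mu$ conditioned on $S$. By Lemma 2, the pair $(s,v)$ has the nonnegative unnormalized density

$$
\det J_s\prod_i\psi_{s_i}(a_i(v))\ \mathbf 1[w^\top v\ge\gamma].
$$

We draw the pairs $(s_i,v_i)$ in turn. Suppose that the first $i-1$ are fixed, and consider a candidate $(s_i,x)$ for the next one. For each $j\le i$, replace the integration rule of the chosen status by evaluation at $v_j$, and replace the other two rules by zero. Keep $v_i=x$ as an additional symbol in $\mathcal R$, whose coefficients are now real. Use the exponential factors only for $j>i$, and replace $\gamma$ by $\gamma-\sum_{j\le i}w_jv_j$.

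Lemma 4 and (11) then give the unnormalized conditional density of the candidate as an explicit piecewise polynomial in $x$, with $O(W)$ pieces. Three runs, one for each status, determine the conditional law of $(s_i,v_i)$. After $N$ such steps, draw the residuals as described in Lemma 2.

We correct the majorant by rejection. The measure $\mu|_S+P|_{\mathcal E^c}$ dominates $P|_S$, and its mass is at most $\nu+5N\eta\le2\nu$. Choose one of its two components with probability proportional to its mass.

- Accept a draw from the first component with probability $\prod_j\frac{\phi(G_j)}{\psi(G_j)}\prod_i\frac{\phi(\xi_i)}{\psi(\xi_i)}$.
- To draw from the second component, choose the first index $j$ with $|G_j|>\rho$ from its truncated geometric law. Then draw the coordinates independently from their conditional normal laws. Solve (1), and accept if $S$ occurs.

Accepted draws have law proportional to $P|_{S\cap\mathcal E}+P|_{S\cap\mathcal E^c}=P|_S$. Each trial is accepted with probability at least $1/2$. ∎

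**Algorithm 1: Multi-Region Certificate and Exact Sampler**

*Stage 1: Certificate*

1. Find a decomposition (Lemma 1) and the majorant $\psi$ (Lemma 3).
2. Form the leaf tables and merge them by (10).
3. Read $\hat\nu$ from the root table by (11).

*Stage 2: Exact Sampler*

4. Draw a proposal from $\mu|_S+P|_{\mathcal E^c}$, one coordinate at a time.
5. Apply the acceptance rule of Theorem 3, and return to step 4 on rejection.

### 5.5. Statistics, and Pipelines Without Residuals.

The statistics that explain a violation can also be computed without sampling.

**Corollary 1 (Violation statistics).** *Under Assumption 1, let $\gamma\in[-W,W]$ be rational with $\nu=\nu(\gamma)>0$. The quantities*

$$
\mathbb E[G\mid S],\qquad \mathbb E[GG^\top\mid S],\qquad \mathbb E[w^\top u-\gamma\mid S]/(2W)
$$

*can be computed deterministically, within $\varepsilon$ in each entry, in time $\mathcal T(\varepsilon\nu)$. Moreover, $\nabla_{x_0}\ln\nu=\Gamma^{-\top}\mathbb E[G\mid S]$.*

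The proof is in the Appendix. Since $X=x_0+\Gamma G$, these quantities give the typical violating input, its covariance, the expected severity and the feature sensitivities.

We now drop the residuals. Let $\sigma=0$, keep the rest of Assumption 1, and suppose that $w$ involves only $z$. Let $U\ge1$ bound the absolute values of the entries of $M,K,q,\ell,h$. For $\alpha\in(0,1]$, call $z\in\mathcal Z$ *$\alpha$-optimal* if its objective value in (1) is within $\alpha$ of the minimum. Let $\underline\nu_\alpha(\gamma)$ be the probability that every $\alpha$-optimal decision violates, and $\overline\nu_\alpha(\gamma)$ the probability that some $\alpha$-optimal decision violates. These are the best and the worst rates of a solver with tolerance $\alpha$.

**Proposition 1 (No residuals).** *In time $(NU\alpha^{-1}\log(1/\delta))^{O(k)}\operatorname{poly}(W,\langle I\rangle)$, one can compute a function $\hat\nu$ with $\underline\nu_\alpha\le\hat\nu\le\overline\nu_\alpha+\delta$.*

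*Proof.* Put $\rho'=\lceil\log(4N/\delta)\rceil$ and introduce residuals with $\sigma_i=\alpha/(2\rho'nU)$. Except with probability $\delta/4$, we have $\|\xi\|_\infty\le\rho'$. The objective then changes by at most $\alpha/2$ throughout $\mathcal Z$, so the perturbed minimizer is $\alpha$-optimal for the original problem. The perturbed rate thus lies between $\underline\nu_\alpha-\delta/4$ and $\overline\nu_\alpha+\delta/4$.

The width is unchanged, and $R$ is polynomial in $N$, $U$, $\alpha^{-1}$ and $\rho'$. Apply Theorem 2 with accuracy $\delta/2$ and add $\delta/4$. ∎

If $H\succeq h_0I$ with $h_0>0$, every $\alpha$-optimal decision lies within $\sqrt{2\alpha/h_0}$ of the minimizer. The proposition then brackets the rate of the exact solver, up to a threshold shift of $\|w\|_2\sqrt{2\alpha/h_0}$.

## 6. An Application Pipeline: Network Dispatch with Fixed Costs.

We return to Example 1. The costs are fixed, only the demands are uncertain, and $w^\top z$ may represent total emissions. Here no solver tolerance is needed.

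**Theorem 4 (Network certificate).** *For network dispatch with treewidth $t$ and $p$ common factors, a function $\hat\nu$ with $\nu\le\hat\nu\le\nu+\delta$ can be computed deterministically in time*

$$
\big(NU\log(1/\delta)\big)^{O(t+p+1)}.
$$

*If $\nu=\nu(\gamma)>0$, the same bound with $\delta=\varepsilon\nu$ gives relative error $\varepsilon$. With $\delta=\nu/2$, it bounds the expected cost of an exact draw of the demands conditioned on a violation.*

*Proof.* Let $w_*=\max\{1,\|w\|_1\}$ and $\rho'=\lceil\log(4N/\delta)\rceil$. Replace the arc costs by

$$
\tilde c_j=c_j-\frac{w_j}{2w_*}+\frac{\xi_j}{4w_*m\rho'} .
$$

Let $\mathcal E'$ be the event that $|\xi_j|\le\rho'$ for all arcs $j$. It is independent of the demands and fails with probability at most $\delta/4$. On $\mathcal E'$, the random part of the costs has $\ell_1$-norm at most $1/(4w_*)$.

We claim that on $\mathcal E'$, a flow that is optimal for $\tilde c$ is optimal for $c$ and maximizes $w^\top z$ among all such flows. Represent the imbalance at each bus by two uncapacitated ground arcs of cost $\bar y$ and weight zero. If the claim fails, flow decomposition gives a feasible cycle direction $g$, with entries in $\{0,\pm1\}$, of one of two kinds.

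- If $c^\top g\le-1$, then $\tilde c^\top g\le-1+\tfrac12+\tfrac14<0$.
- If $c^\top g=0$ and $w^\top g\ge1$, then $\tilde c^\top g\le-\tfrac1{2w_*}+\tfrac1{4w_*}<0$.

Both cases contradict optimality for $\tilde c$. The original and the perturbed violation events therefore coincide on $\mathcal E'$, and their probabilities differ by at most $\delta/4$.

The perturbed pipeline satisfies Assumption 1, with $W\le NU^2$ and $R=\operatorname{poly}(N,U,\rho')$. In the graph of $\widehat M$, each arc is adjacent only to its one or two buses, and there are $p$ feature vertices. This graph has treewidth at most $t+p+1$, so $k\le2(t+p+2)$ by Lemma 1. Apply Theorem 2 with accuracy $\delta/2$ and add $\delta/4$. The relative estimate follows by repeated squaring, as before.

To sample, choose $\delta\in[\nu/4,\nu/2]$, apply Theorem 3 to the perturbed pipeline, and reject unless $\mathcal E'$ holds. By independence, the accepted demands have exactly the required law. The acceptance probability is at least $(1-\delta/4)\nu/(\nu+\delta/4)\ge1/2$. ∎

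**Corollary 2 (Dichotomy).** *Assume P ≠ NP, and let $\mathcal G$ be a minor-closed class of graphs. The following are equivalent for network dispatch with independent demands on networks in $\mathcal G$.*

(i) *The violation rate can be computed within $\delta$ in time $\operatorname{poly}(N,U,\log(1/\delta))$.*

(ii) *The cases $\nu=0$ and $\nu\ge\delta$ can be distinguished in that time.*

(iii) *The class $\mathcal G$ has bounded treewidth.*

*Proof.* Theorem 4 shows that (iii) implies (i). Applying (i) with accuracy $\delta/3$ gives (ii). A minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour, 1986). Hence (ii) implies (iii) by Theorem 1(a). ∎

Radial feeders, rings, series-parallel systems and single-site storage over a long horizon all lie on the tractable side.

## 7. Discussion.

**Why the recursion is small.** Dynamic programming for a convex program normally passes value functions between subproblems. These are hard to represent even when the data are deterministic (Dong et al., 2020). Formula (6) removes the optimization before the recursion starts. The tables hold only polynomial moments, and the differentials in them account for the way each subproblem responds to the others.

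**Hard constraints.** Suppose that the deployed program enforces its constraints exactly. Whenever no price in (1) reaches a penalty bound, (5) is the optimality system of the hard-constrained program, and the two decisions agree almost surely. The two violation rates for an audit of $z$ thus differ by at most the probability that some penalty bound is reached. Theorem 2 also computes that probability: set the corresponding endpoint measures to zero and subtract the remaining mass from one.

**What is sharp and what remains open.** The proof of Theorem 4 reduces network dispatch to the setting of Theorem 2. By Theorem 1(c), the exponent $O(k)$ therefore cannot be improved to $o(k)$ under ETH. By Theorem 1(b), $R$ cannot be replaced by $\log R$ unless P = NP. Our results concern complexity. The polynomials have high degree, the algorithm uses exact arithmetic, and we have not implemented it. For general matrices without residuals we obtain only the bracket of Proposition 1. Mixed-integer programs are not covered, because Lemma 2 relies on convexity.

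## 8. Conclusion.

Rare violations of a linear or convex quadratic pipeline can be certified without visiting its basis regions. At bounded width and polynomial numerical range, the violation curve, the conditional moments and exact violating scenarios are all available at a cost polynomial in the model size and in the logarithm of the inverse violation rate. For minor-closed classes of dispatch networks, bounded treewidth is also necessary unless P = NP. This identifies, for those networks, the combinatorial structure that governs the multi-region problem posed by Birbil and Chi.

## References

- Ando, E. (2019). The distribution function of the longest path length in constant treewidth DAGs with random edge length. arXiv:1910.09791.
- Bai, Y., Huang, Z., Lam, H., and Zhao, D. (2022). Rare-event simulation for neural network and random forest predictors. *ACM Transactions on Modeling and Computer Simulation*, 32.
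- Barvinok, A. I. (1996). Two algorithmic results for the traveling salesman problem. *Mathematics of Operations Research*, 21.
- Birbil, Ş. İ., and Chi, W. (2026). Local violation certification for linear predict-then-optimize pipelines. arXiv:2608.04474.
- Blanchet, J., Li, J., and Nakayama, M. K. (2019). Rare-event simulation for distribution networks. *Operations Research*, 67.
- Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J. (2015). Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243.
- Chandrasekaran, V., Srebro, N., and Harsha, P. (2008). Complexity of inference in graphical models. *Proceedings of UAI*.
- Chen, J., Huang, X., Kanj, I. A., and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72.
- Cunningham, W. H., and Geelen, J. (2007). On integer programming and the branch-width of the constraint matrix. *Proceedings of IPCO*.
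- Deng, W., Ji, Y., and Tong, L. (2016). Probabilistic forecasting and simulation of electricity markets via online dictionary learning. arXiv:1606.07855.
- Dong, S., Lee, Y. T., and Ye, G. (2020). A nearly-linear time algorithm for linear programs with small treewidth. arXiv:2011.05365.
- Gal, T., and Nedoma, J. (1972). Multiparametric linear programming. *Management Science*, 18.
- Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1.
- Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.
- Kall, P. (1976). *Stochastic Linear Programming*. Springer.
- Lasserre, J. B., and Zeron, E. S. (2001). A Laplace transform algorithm for the volume of a convex polytope. *Journal of the ACM*, 48.
- Misra, S., Roald, L., and Ng, Y. (2018). Learning for constrained optimization: Identifying optimal active constraint sets. arXiv:1802.09639.
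- Oum, S., and Seymour, P. (2007). Testing branch-width. *Journal of Combinatorial Theory, Series B*, 97.
- Owen, A. B., Maximov, Y., and Chertkov, M. (2019). Importance sampling the union of rare events with an application to power systems analysis. *Electronic Journal of Statistics*, 13.
- Parisi, G., and Sourlas, N. (1979). Random magnetic fields, supersymmetry, and negative dimensions. *Physical Review Letters*, 43.
- Robertson, N., and Seymour, P. D. (1986). Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41.
- Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N., and Taylor, J. (2016). Selective sampling after solving a convex problem. arXiv:1609.05609.
- Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. *Journal of the American Statistical Association*, 109.

## APPENDIX

**Proof of Corollary 1.** Let $\varepsilon'$ be a rational number with $\varepsilon\nu^2/12\le\varepsilon'\le\varepsilon\nu^2/3$, obtained from Theorem 2.

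*Moments.* Let $g$ be $G_i$ or $G_iG_j$. Multiplying the integration rules of the corresponding features by their variables, the algorithm of Theorem 2 computes $\int_Sg\,d\mu$ exactly. We have $|g|\le\rho^2$ on $\mathcal E$ and $\mathbb Eg^2\le3$. By (7) and the Cauchy–Schwarz inequality,

$$
\Big|\int_Sg\,d\mu-\mathbb E[g\mathbf 1_S]\Big|\le4N\eta\rho^2+\sqrt{3N\eta}.
$$

Since $\eta=2^{-\rho}$, this is at most $\varepsilon'$ for a choice of $\delta\le\varepsilon'$ with $\rho=O(\log(N/\varepsilon'))$.

*Severity.* We have $\mathbb E[(w^\top u-\gamma)\mathbf 1_S]=\int_\gamma^W\nu(x)\,dx$. Replace $\nu$ by the piecewise polynomial $\hat\nu$ and divide by $2W$. The error is at most $\delta\le\varepsilon'$.

*Normalization.* In each case the true numerator has absolute value at most $\sqrt3$ and is known within $\varepsilon'$. The denominator satisfies $\nu\le\hat\nu(\gamma)\le\nu+\varepsilon'$. The error of the ratio is therefore at most $\varepsilon'/\nu+\sqrt3\,\varepsilon'/\nu^2\le\varepsilon$.

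*Sensitivity.* As a set of pairs $(X,\xi)$, the event $S$ does not depend on $x_0$. Differentiating the Gaussian density of $X$ under the integral gives

$$
\nabla_{x_0}\nu=(\Gamma\Gamma^\top)^{-1}\,\mathbb E[(X-x_0)\mathbf 1_S]=\Gamma^{-\top}\,\mathbb E[G\mathbf 1_S].
$$

Dividing by $\nu$ completes the proof. ∎
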